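# A Short Proof of the Scaling Laws for a Random-Features Bigram Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable models help explain why prediction error falls with model size. Enoch and Dohmatob (2026) obtained exact scaling laws for the regret of a bigram model with Zipfian token frequencies and a random embedding bottleneck. We give a short, complete proof of their main theorem. A suitably chosen ridge penalty turns the usual fixed-point analysis into one linear identity. This identity gives matching upper and lower bounds on a weighted least-squares error, and the scaling laws follow. The only result imported about the random embedding is a classical moment inequality for quadratic forms. The proof covers every Zipf exponent, sublinear and proportional widths, and embedding laws that may be discrete or asymmetric.

## 1 Introduction

The loss of a language model depends on its size in a regular way (Kaplan et al., 2020). To isolate the role of capacity, Enoch and Dohmatob (2026) pass the linear bigram model of Kunstner and Bach (2025) through a fixed random embedding of width $N$. They find that the regret is a sum of two explicit terms, one due to the bottleneck and one due to sampling.

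Their argument has several layers. Sign symmetry makes an expected projection diagonal. The diagonal is evaluated by quoting a limiting Stieltjes transform and sending the spectral parameter to zero. This produces a sample-dependent fixed point, which is shown to converge in probability and then, by a concavity argument, in mean. The conclusion is conditional on an error bound for the random-matrix step, which is not established there. How much of this machinery does the theorem need?

### 1.1 Contributions

**– One linear identity in place of a spectral limit.** We fix the desired value of the resolvent trace first and choose the ridge penalty to match it. The deviation from that value then satisfies the linear identity (9). We need no limiting spectral law, stability analysis, or smallest-singular-value estimate.

**– Inequalities in place of a random fixed point.** Proposition 1 bounds the error according to whether an effective dimension lies below or above $N$. Sampling is then handled by a comparison predictor for the upper bound and Markov's inequality for the lower bound. The empirical fixed point never appears.

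**– The full hypothesis on the embedding.** We use only independence, centering, and bounded moments. In particular, the proof covers asymmetric laws, which the theorem allows but the sign-symmetry argument does not reach. All error terms are controlled in expectation.

### 1.2 Related work

**The bigram scaling laws.** The model and the theorem are due to Enoch and Dohmatob (2026). We keep three elementary parts of their proof: the bias–variance split, the integral comparison for Zipf sums, and the first-moment estimates for token counts. Each is proved again below.

**Random projections and random features.** The form of the bias is known in other settings. Dereziński et al. (2020) approximate the expected residual projection of a sub-Gaussian sketch whose size is below the stable rank. For Zipf weights this requires $N<\sum_{k\le d}k^{-\alpha}$, which excludes most of the regimes considered here. The same formula arises as the infinite-sample limit of the deterministic equivalent of Defilippis et al. (2024). They prove high-probability bounds at a positive ridge penalty, building on Cheng and Montanari (2022). Lin et al. (2024) obtain the order $N^{1-\alpha}$ for Gaussian sketches when $\alpha>1$.

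**Leave-one-out methods.** Our starting identities are classical. The residual formula underlies cross-validation for ridge regression (Golub et al., 1979). The combination of the Sherman–Morrison formula, a trace identity, and concentration of quadratic forms is the method of Silverstein and Bai (1995); see Yaskov (2015) for a short version. Our choice of penalty is the usual relation between a ridge parameter and its effective value, read backwards. The use of a fourth moment in the lower bound is in the spirit of the Paley–Zygmund inequality.

## 2 Theoretical Setup

The vocabulary is $[d]=\{1,\dots,d\}$. Token $k$ has frequency $p_k$, and its successor has distribution $\pi_k\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $a\sim b$ for $a/b\to1$.

**Assumption 1 (Token statistics).** For constants $\alpha\ge0$ and $A\in(0,1]$, and for all $k\in[d]$,
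$$
p_k=\frac{k^{-\alpha}}{H_{d,\alpha}},\qquad H_{d,\alpha}:=\sum_{j=1}^d j^{-\alpha},\qquad |\pi_k|^2=A .
$$

### 2.1 Unconstrained Bigram Model

The data are $n$ independent pairs, each a token and its successor. Their one-hot encodings form the rows of $X,Y\in\mathbb R^{n\times d}$. Let $W_*$ minimize
$$
L(W):=n^{-1}\|XW-Y\|_F^2\quad\text{over }W\in\mathbb R^{d\times d}.
$$

### 2.2 A Capacity-Constrained Bigram Model

Given $\Omega\in\mathbb R^{d\times N}$, let $\hat W$ minimize $L$ over matrices of the form $\Omega\Theta$ with $\Theta\in\mathbb R^{N\times d}$. Rescaling $\Omega$ does not change this class, so we use unit variance instead of variance $1/d$.

**Assumption 2 (Random embeddings).** The matrix $\Omega$ is independent of the data. Its entries are i.i.d. with mean zero and variance one, and each of their moments is bounded uniformly in $d$.

The Gaussian concentration assumed by Enoch and Dohmatob implies these moment bounds. The regret and the expected normalized regret are
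$$
\Delta:=L(\hat W)-L(W_*),\qquad r_{n,d}(N):=\mathbb E[\Delta/Z],\quad\text{where } Z:=L(0)-L(W_*).
$$
Note that $0\le\Delta\le Z\le1$ and $Z>0$.

## 3 Main Results

### 3.1 Bias–Variance Decomposition

Let $w_k\in\mathbb R^N$ be the $k$th row of $\Omega$, and let $v_k:=\pi_k/\sqrt A$, a unit vector. For weights $u\in[0,\infty)^d$ and $\mu>0$, define
$$
\ell(u):=\min_\Theta\sum_k u_k|v_k-\Theta^\top w_k|^2,\qquad
\operatorname{rk}(u):=\operatorname{rank}\sum_k u_kw_kw_k^\top,\qquad
F_u(\mu):=\sum_k\frac{u_k}{u_k+\mu}.
$$
Let $\hat p$ be the vector of empirical token frequencies, and let $S$ be the number of its nonzero entries. Then
$$
\mathbb E\Delta=A\,\mathbb E\ell(\hat p)+(1-A)\,\frac{\mathbb ES-\mathbb E\operatorname{rk}(\hat p)}{n}. \tag{1}
$$

To see this, let $P$ and $P'$ be the orthogonal projections onto the column spaces of $X$ and $X\Omega$. Then $n\Delta=\|(P-P')Y\|_F^2$, and $P-P'$ is a projection of rank $S-\operatorname{rk}(\hat p)$. Condition on $X$ and $\Omega$. A row of $Y$ with context $k$ is $\pi_k$ plus centered noise of mean squared norm $1-A$, independently across rows. The means contribute $nA\ell(\hat p)$ and the noise contributes $(1-A)\operatorname{tr}(P-P')$, which proves (1).

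The next proposition controls both terms. It holds for arbitrary unit vectors $v_k$ and does not use Zipf's law.

**Proposition 1.** *Fix $\delta\in(0,1)$ and $m\ge1$. Under Assumption 2, the following hold for deterministic $u\in[0,\infty)^d$ and $\mu>0$.*

*(a) If $F_u(\mu)\le(1-\delta)N$ and $\sum_ku_k\le N^m\mu$, then $\mathbb E\ell(u)\le(1+o(1))N\mu$.*

*(b) If $F_u(\mu)\ge(1+\delta)N$, then $\mathbb E\ell(u)\ge(1-o(1))N\mu$ and $\mathbb E\operatorname{rk}(u)\ge(1-o(1))N$.*

*The terms $o(1)$ vanish as $N\to\infty$, uniformly in $d$, $u$, $\mu$, and the $v_k$.*

### 3.2 Sketch of Proof of Proposition 1

Suppose that $F_u(\mu)=(1-\varepsilon)N$, and add the penalty $\varepsilon N\mu\|\Theta\|_F^2$. The residual at token $k$ is its leave-one-out residual times a scalar $Q_k$. Summing the Sherman–Morrison formula over $k$ shows that $Q_k$ is close to $\mu/(u_k+\mu)$. The leave-one-out residual has mean $v_k$, because $w_k$ is centered. The penalized minimum is therefore close to $\sum_k u_k\mu/(u_k+\mu)=\mu F_u(\mu)$, which gives (a).

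Removing the penalty lowers the $Q_k$ by a total of at most about $\varepsilon N$. Taking $\varepsilon$ small gives (b). The full proof is in Appendix A.1.

### 3.3 Explicit Scaling Laws

Write $\psi:=N/d$ and $\phi:=d/n$. For $N<d$, define the positive numbers $\nu$, $\rho=\rho(\alpha,\psi)$, and $q$ by
$$
N=\sum_{k=1}^d\frac{p_k}{p_k+\nu},\qquad
\psi=\int_0^1\frac{\rho}{\rho+s^\alpha}\,\mathrm ds,\qquad
N=\sum_{k=1}^d\frac{q}{q+k}.
$$
For $\alpha>1$, let $I_\alpha:=\int_0^\infty(1+s^\alpha)^{-1}\mathrm ds=\pi/(\alpha\sin(\pi/\alpha))$.

**Theorem 1 (Enoch and Dohmatob).** *Suppose that Assumptions 1 and 2 hold, $N\to\infty$, $\limsup\psi<1$, and $n/(d^\alpha H_{d,\alpha})\to\infty$. Then*
$$
\boxed{\ \mathbb E\Delta\sim B+V,\qquad B:=AN\nu,\qquad V:=(1-A)(1-\psi)\phi,\ } \tag{2}
$$
*and $r_{n,d}(N)\sim(B+V)/A$. If $N=o(d)$, then $V$ may be replaced by $(1-A)\phi$. The bias $B$ has the following asymptotic equivalents.*

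| | $N=o(d)$ | $N\asymp d$ |
|---|---|---|
| (i) $0\le\alpha<1$ | $A$ | $A(1-\alpha)\psi/\rho$ |
| (ii) $\alpha=1$ | $A\log(d/N)/\log d$ | $AN/(q\log d)$ |
| (iii) $\alpha>1$ | $A\,I_\alpha^\alpha\,N^{1-\alpha}/\zeta(\alpha)$ | $A\,\psi^\alpha N^{1-\alpha}/(\rho\,\zeta(\alpha))$ |

**Relation to the printed statement.** Theorem 1 uses the formulas and width range of the appendix of Enoch and Dohmatob (2026). Their main text differs from that appendix in three places.

- It attaches $B+V$ to the normalized regret, although the computation concerns $\Delta$. Normalizing introduces the factor $1/A$. We prove both versions.
- In (ii), it prints $1/q$ in place of $N/q$.
- In (iii), it suppresses the dependence of the constant on $A$ and, for proportional width, on $\psi$.

**The endpoint $\psi\to1$.** Their proof excludes this case, apart from $N=d$, where $\Delta=0$ whenever $\Omega$ is invertible. The exclusion is necessary for a relative estimate. Take Gaussian entries, $\alpha=0$, $A=1$, $N=d-1$, and $n=\lfloor\frac12d\log d\rfloor$. Then $B+V=1/d$. However, $\Delta=0$ almost surely on $\{S<d\}$, so negative association of multinomial counts (Joag-Dev and Proschan, 1983) gives
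$$
\mathbb E\Delta\le\mathbb P(S=d)\le\big(1-(1-1/d)^n\big)^d=e^{-(1+o(1))\sqrt d}.
$$

The proportional-width law does extend to the endpoint in additive form. For fixed $\psi<1$ it reads $\mathbb E\Delta\sim A\,dp_d\,\psi/\rho+(1-A)(1-\psi)\phi$. Regret is nonincreasing in the width, and $\rho\to\infty$ as $\psi\uparrow1$. Hence $\mathbb E\Delta=o\big(A\,dp_d+(1-A)\phi\big)$ whenever $N/d\to1$.

## 4 Concluding Remark

The error of a random bottleneck is governed by the level $\mu$ at which the effective dimension $F_u(\mu)$ crosses the width. In proving (2), we use Zipf's law only to check that this level varies regularly with $N$ and is at least a negative power of $N$. The same argument applies to other frequency profiles with these two properties, provided $n\min_kp_k\to\infty$.

# Appendix

## A Proof of Main Results

### A.1 Proof of Proposition 1

We use Whittle's inequality (Whittle, 1960; see also Bai and Silverstein, 2010, Lemma B.26). If $w$ has independent centered entries of unit variance, $M$ is a deterministic matrix, and $s\ge2$, then
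$$
\|w^\top Mw-\operatorname{tr}M\|_{L^s}\le C_s\|M\|_F, \tag{3}
$$
where $C_s$ depends only on $s$ and a bound on the $2s$th absolute moments of the entries. We write $\mathbb E_k$ for expectation over $w_k$ alone.

**Step 1: Leave One Token Out.** For $t>0$, put
$$
\ell_t:=\min_\Theta\Big\{\sum_ku_k|v_k-\Theta^\top w_k|^2+t\|\Theta\|_F^2\Big\},\qquad G:=tI_N+\sum_ku_kw_kw_k^\top .
$$
Let $\Theta$ denote the minimizer. Let $\Theta_k$ and $G_k$ be the same objects with $u_k$ set to zero; they do not depend on $w_k$. Define
$$
e_k:=v_k-\Theta_k^\top w_k,\qquad z_k:=\langle v_k,e_k\rangle,\qquad
Q_k:=1-u_kw_k^\top G^{-1}w_k=\frac1{1+u_kw_k^\top G_k^{-1}w_k}.
$$
The last equality is the Sherman–Morrison formula. Summing over $k$ gives
$$
\sum_k(1-Q_k)=N-t\operatorname{tr}G^{-1}. \tag{4}
$$

Subtracting the normal equations for $\Theta$ and $\Theta_k$ gives $G(\Theta-\Theta_k)=u_kw_ke_k^\top$. Hence the residual $v_k-\Theta^\top w_k$ equals $Q_ke_k$. The normal equations also give $\ell_t=\sum_ku_k\langle v_k,v_k-\Theta^\top w_k\rangle$. Therefore
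$$
\ell_t=\sum_ku_kQ_kz_k,\qquad \sum_ku_k(Q_kz_k)^2\le\ell_t\le\sum_ku_k, \tag{5}
$$
where the last bound is the value of the objective at the zero matrix.

Define $\Theta_k$, $z_k$, and $Q_k$ at $t=0$ as their limits as $t\downarrow0$. These exist because ridge solutions converge to minimum-norm least-squares solutions, and $Q_k\in[0,1]$ decreases as $t$ decreases. Then (5) holds with $\ell_0=\ell(u)$, and (4) becomes $\sum_k(1-Q_k)=\operatorname{rk}(u)$.

Finally, put $h_k:=u_k/(u_k+\mu)$ and $\bar Q_k:=1-h_k$. Since $\mathbb E_kz_k=1$ and $u_k\bar Q_k=\mu h_k$, (5) gives, for every $t\ge0$,
$$
\mathbb E\ell_t=\mu F_u(\mu)+\sum_ku_k\,\mathbb ED_k,\qquad D_k:=\mathbb E_k\big[(Q_k-\bar Q_k)z_k\big]. \tag{6}
$$

**Step 2: The Linear Identity.** Suppose that $F_u(\mu)=(1-\varepsilon)N$ with $0<\varepsilon\le1$, and choose $t:=\varepsilon N\mu$. We claim that
$$
\|Q_k-\bar Q_k\|_{L^2}\le CN^{-1/2}h_k\,(\bar Q_k+N^{-m}), \tag{7}
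$$
where $C$ depends only on $m$, the moment bounds, and a lower bound for $\varepsilon$.

Put $x:=\mu\operatorname{tr}G^{-1}$ and $x_k:=\mu\,w_k^\top G_k^{-1}w_k$. Then $Q_k=\mu/(\mu+u_kx_k)$, so
$$
Q_k-\bar Q_k=h_kQ_k(1-x_k). \tag{8}
$$
By (4), the left sides sum to $\varepsilon N(x-1)$. Writing $1-x_k=(1-x)+(x-x_k)$ on the right, we obtain
$$
\boxed{\ (x-1)\Big(\varepsilon N+\sum_kh_kQ_k\Big)=\sum_kh_kQ_k\,(x-x_k).\ } \tag{9}
$$

The matrix $G_k^{-1}-G^{-1}$ has rank at most one and lies between $0$ and $t^{-1}I_N$, so its trace lies in $[0,1/t]$. Also $\|G_k^{-1}\|_F\le\sqrt N/t$. Applying (3) conditionally on $G_k$ gives
$$
\|x-x_k\|_{L^s}\le\frac{\mu(C_s\sqrt N+1)}t\le\frac{C_s+1}{\varepsilon\sqrt N}.
$$
By (9), $|x-1|\le(\varepsilon N)^{-1}\sum_kh_k|x-x_k|$, and $\sum_kh_k\le N$. Thus $\|1-x_k\|_{L^s}\le2(C_s+1)\varepsilon^{-2}N^{-1/2}$ for every $s\ge2$.

If $x_k\ge\frac12$, then $Q_k\le2\bar Q_k$. Otherwise $Q_k\le1\le(2|1-x_k|)^{2m}$. So (8) gives
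$$
|Q_k-\bar Q_k|\le h_k\big(2\bar Q_k|1-x_k|+4^m|1-x_k|^{2m+1}\big),
$$
and taking $L^2$ norms proves (7).

**Step 3: The Upper Bound.** Under the hypotheses of (a), apply Step 2 with $\varepsilon:=1-F_u(\mu)/N\ge\delta$. Then
$$
\sum_ku_k\|Q_k-\bar Q_k\|_{L^2}\le CN^{-1/2}\Big(\mu F_u(\mu)+N^{-m}\sum_ku_k\Big)\le2C\sqrt N\mu .
$$
Deleting a token cannot increase the minimum, so $t\|\Theta_k\|_F^2\le\ell_t$. Hence $\mathbb Ez_k^2=1+\mathbb E|\Theta_kv_k|^2\le1+\mathbb E\ell_t/t$. This bound is at least one, so it also bounds $\|z_k\|_{L^2}$. By (6) and Cauchy–Schwarz,
$$
\mathbb E\ell_t\le N\mu+2C\sqrt N\mu+\frac{2C}{\delta\sqrt N}\,\mathbb E\ell_t .
$$
Since $\ell(u)\le\ell_t\le\sum_ku_k<\infty$, rearranging proves (a).

**Step 4: The Lower Bound.** Assume $F_u(\mu)\ge(1+\delta)N$, and fix $\varepsilon\in(0,1)$. Decrease the weights so that every $h_k$ is multiplied by $(1-\varepsilon)N/F_u(\mu)$, a factor of at most $1/(1+\delta)$. This increases neither $\ell(u)$ nor $\operatorname{rk}(u)$. We may therefore assume
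$$
F_u(\mu)=(1-\varepsilon)N,\qquad \bar Q_k\ge\delta/2,\qquad u_k=\mu h_k/\bar Q_k\le2\mu h_k/\delta. \tag{10}
$$

At $t=\varepsilon N\mu$, (7) gives $\sum_k\mathbb E|Q_k-\bar Q_k|=O_\varepsilon(\sqrt N)$. So $\sum_k(1-Q_k)$ has mean $(1-\varepsilon)N+O_\varepsilon(\sqrt N)$. As $t$ decreases to zero, each term of this sum is nondecreasing, and the sum ends at $\operatorname{rk}(u)\le N$. Consequently, for large $N$,
$$
\mathbb E\operatorname{rk}(u)\ge(1-2\varepsilon)N,\qquad\text{and at }t=0,\quad\sum_k\mathbb E|Q_k-\bar Q_k|\le2\varepsilon N. \tag{11}
$$

From now on take $t=0$. Let $\gamma_k$, $\sigma_k$, and $\beta_k$ be the $L^2$ norms under $\mathbb E_k$ of $Q_k-\bar Q_k$, $z_k$, and $Q_kz_k$, respectively. Since $z_k$ is affine in $w_k$, expanding its fourth power gives $\mathbb E_kz_k^4\le\kappa^4\sigma_k^4$, where $\kappa\ge1$ depends only on the fourth moment of the entries. Also $\mathbb E_k(Q_k-\bar Q_k)^4\le\gamma_k^2$. The triangle and Hölder inequalities give
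$$
\tfrac\delta2\,\sigma_k\le\bar Q_k\sigma_k\le\beta_k+\kappa\sqrt{\gamma_k}\,\sigma_k .
$$
If $\kappa\sqrt{\gamma_k}\le\delta/4$, then $\sigma_k\le4\beta_k/\delta$, and we use $|D_k|\le\gamma_k\sigma_k$. Otherwise $\gamma_k>(\delta/(4\kappa))^2$, and we use $|D_k|=|\mathbb E_k[Q_kz_k]-\bar Q_k|\le\beta_k+1$. In both cases,
$$
|D_k|\le K\gamma_k(1+\beta_k),\qquad K:=(4\kappa/\delta)^2 .
$$

By (10) and (11), $\sum_ku_k\mathbb E\gamma_k^2\le4\varepsilon N\mu/\delta$. By (5) and (10), $\sum_ku_k\mathbb E(1+\beta_k)^2\le4\sum_ku_k\le8N\mu/\delta$. So (6) and Cauchy–Schwarz give
$$
\mathbb E\ell(u)\ge\big(1-\varepsilon-6K\sqrt\varepsilon/\delta\big)N\mu .
$$
This bound and (11) hold once $N$ exceeds a threshold independent of $d$, $u$, $\mu$, and the $v_k$. Since $K$ does not depend on $\varepsilon$, and $\varepsilon$ is arbitrary, (b) follows. $\square$

### A.2 Proof of Theorem 1

By passing to subsequences, we may assume $\psi\to\psi_0\in[0,1)$. The sample-size hypothesis says that $\lambda:=np_d=n\min_kp_k\to\infty$.

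**Step 1: The Zipf Sum.** For real $y\in(0,d)$, let $\nu(y)$ solve $F_p(\nu(y))=y$, so that $\nu=\nu(N)$. The function $g(\xi):=\int_0^1\xi/(\xi+s^\alpha)\,\mathrm ds$ is an increasing homeomorphism from $(0,\infty)$ to $(0,1)$. We have the following asymptotic equivalents.

| | $g(\xi)$ as $\xi\downarrow0$ | $g^{-1}(y)$ as $y\downarrow0$ | $dp_d$ as $d\to\infty$ |
|---|---|---|---|
| $\alpha<1$ | $\xi/(1-\alpha)$ | $(1-\alpha)y$ | $1-\alpha$ |
| $\alpha=1$ | $\xi\log(1/\xi)$ | $y/\log(1/y)$ | $1/\log d$ |
| $\alpha>1$ | $I_\alpha\xi^{1/\alpha}$ | $(y/I_\alpha)^\alpha$ | $d^{1-\alpha}/\zeta(\alpha)$ |

The three estimates for $g$ follow from monotone convergence, direct integration, and the substitution $s\mapsto\xi^{1/\alpha}s$, respectively.

The integrand is monotone with values in $[0,1]$, so $F_p(p_d/\xi)=\sum_k\xi/(\xi+(k/d)^\alpha)$ is within $1$ of $d\,g(\xi)$. For fixed $a>0$ with $a\psi_0<1$, it follows that $g(p_d/\nu(aN))\sim a\psi$. Using the table if $\psi_0=0$, and continuity otherwise, we get
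$$
\nu(aN)\sim p_d/g^{-1}(a\psi). \tag{12}
$$
In particular, $N\nu\sim dp_d\,\psi/g^{-1}(\psi)$. Together with the identity $\nu=1/(qH_{d,1})$ for $\alpha=1$, this proves (i)–(iii).

In the three cases, $N\nu$ is at least a constant multiple of $1$, $1/\log N$, and $N^{1-\alpha}$, respectively. This observation and (12) give
$$
\nu\ge N^{-\alpha-2}\ \text{eventually},\qquad
\lim_{a\to1}\lim_{N\to\infty}\frac{\nu(aN)}{\nu}=1,\qquad
n\nu\sim\frac{\lambda}{g^{-1}(\psi)}\to\infty. \tag{13}
$$

**Step 2: Sampling.** Fix $\delta\in(0,1)$ with $(1+2\delta)\psi_0<1$.

For the upper bound, insert a minimizer for $\ell(p)$ into the objective for $\ell(\hat p)$. It is independent of the sample and $\mathbb E\hat p=p$, so $\mathbb E\ell(\hat p)\le\mathbb E\ell(p)$. By (13), Proposition 1(a) applies with $u=p$, $\mu=\nu((1-\delta)N)\ge\nu$, and $m=\alpha+2$. Thus
$$
\mathbb E\ell(\hat p)\le(1+o(1))\,N\,\nu((1-\delta)N).
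$$

For the lower bound, take $\mu=\nu((1+2\delta)N)$. Since $\mathbb E|\hat p_k-p_k|\le\sqrt{p_k/n}\le p_k/\sqrt\lambda$,
$$
\mathbb E|F_{\hat p}(\mu)-F_p(\mu)|\le\sum_k\frac{\mathbb E|\hat p_k-p_k|}{p_k+\mu}\le\frac{F_p(\mu)}{\sqrt\lambda}=o(N).
$$
By Markov's inequality, $F_{\hat p}(\mu)\ge(1+\delta)N$ with probability tending to one. Applying Proposition 1(b) conditionally on the sample gives
$$
\mathbb E\ell(\hat p)\ge(1-o(1))\,N\,\nu((1+2\delta)N),\qquad \mathbb E\operatorname{rk}(\hat p)\sim N .
$$

Letting $\delta\downarrow0$ and using (13), we conclude that $\mathbb E\ell(\hat p)\sim N\nu$. Moreover, $d-\mathbb ES=\sum_k(1-p_k)^n\le de^{-\lambda}=o(d)$. Since $\psi_0<1$, this gives $\mathbb ES-\mathbb E\operatorname{rk}(\hat p)\sim d-N$. Substituting into (1) proves (2).

**Step 3: Normalization.** We have $nZ=\|PY\|_F^2$, so the computation behind (1) gives $\mathbb EZ=A+(1-A)\mathbb ES/n$. This tends to $A$, because $d/n\le1/\lambda$.

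Next, $Z=1-L(W_*)$, and $L$ attains its minimum at a matrix whose rows are probability vectors. For every such matrix, each sample contributes between $0$ and $2/n$ to $L$. Replacing one sample therefore changes $Z$ by at most $2/n$. The Efron–Stein inequality (Efron and Stein, 1981) bounds the variance by half the sum of the expected squared changes under resampling each input. Hence $\operatorname{Var}Z\le2/n$.

Write $r=r_{n,d}(N)$. Since $0\le\Delta/Z\le1$, Cauchy–Schwarz gives
$$
|\mathbb E\Delta-r\,\mathbb EZ|=\Big|\mathbb E\Big[\frac\Delta Z\,(Z-\mathbb EZ)\Big]\Big|\le\sqrt{2r/n}.
$$
The right side is $o(r)$, because $nr\ge n\,\mathbb E\Delta\to\infty$ by (2) and (13). Therefore $r\sim\mathbb E\Delta/A\sim(B+V)/A$. $\square$
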